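\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bk}{\mathbf k}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bU}{\mathbf U}
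\newcommand{\bW}{\mathbf W}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bphi}{\boldsymbol\varphi}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\sV}{\mathsf V}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\title{Receding Horizon Stabilization of 2D Navier--Stokes Flows from Large Initial Data with Finitely Many Localized Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies receding horizon control (RHC), without terminal costs or terminal constraints, of the two-dimensional Navier--Stokes equations with Dirichlet boundary data. The actuators are finitely many indicator functions in an arbitrarily small rectangle. Azmi, Frei and Sauer proved that this scheme stabilizes a reference trajectory if the initial error is small. We remove the smallness condition and keep their regularity assumption on the reference. If the net flux through each boundary component vanishes, then one set of actuators and one prediction horizon give exponential stabilization for every initial error of finite energy and every sampling time not exceeding the horizon. The suboptimality factor tends to one exponentially in the horizon. For arbitrary fluxes the same holds on every ball, with actuators and horizon depending on the radius. The main tool is a global controllability theorem around nonsmooth flows, proved without boundary layer expansions. Under the flux condition and a sufficiently large finite bound on the controls, we also prove global stability of RHC computed from Galerkin reduced models that contain enough Stokes modes. All open-loop problems are assumed to be solved to global optimality.
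\end{abstract}

\noindent\textbf{Keywords:} receding horizon control, 2D Navier--Stokes equations, global stabilization, finite-dimensional control, model order reduction

\noindent\textbf{MSC Classification:} 93C20, 35Q30, 49J20, 93D20, 93B05

\section{Introduction}
We are concerned with the stabilization, from large initial data, of the system
\begin{equation}\label{NS}
\begin{aligned}
&\partial_t\by-\nu\Delta\by+(\by\cdot\nabla)\by+\nabla p=\hat\bff+\sum_{i=1}^Nu_i\mathbf 1_{\mathbf R_i},\qquad \diver\by=0\quad\text{in }(0,\infty)\times\Omega,\\
&\by=\hat{\mathbf h}\ \text{ on }(0,\infty)\times\partial\Omega,\qquad \by(0)=\by_0.
\end{aligned}
\end{equation}
The domain $\Omega\subset\R^2$ is bounded, connected and smooth, and $\nu>0$. The actuators $\mathbf 1_{\mathbf R_i}$ are built from indicator functions of the cells of a given open rectangle $\omega\subset\Omega$. The target is a solution $\hat\by$ of the uncontrolled equations with the same data $\hat\bff,\hat{\mathbf h}$ and with initial state $\hat\by_0$. We look for $\bu=(u_1,\dots,u_N)$ such that
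\begin{equation}\label{goal}
\|\by(t)-\hat\by(t)\|_{L^2}^2\le c_He^{-\zeta t}\|\by_0-\hat\by_0\|_{L^2}^2\qquad\text{for all }t\ge0.
\end{equation}

Write $\bv=\by-\hat\by$ for the error. Given $\beta>0$, $T\in(0,\infty]$, and the error $\bar\bv$ at a time $s\ge0$, the performance index is
\begin{equation}\label{cost}
J_T(\bu;s,\bar\bv):=\int_s^{s+T}\ell(t)\,dt,\qquad \ell(t):=\frac12\|\bv(t)\|_{L^2}^2+\frac\beta2|\bu(t)|_2^2.
\end{equation}
A control is \emph{admissible} if it is square integrable and $|\bu(t)|_2\le M$ almost everywhere. We allow $M=\infty$, which is the unconstrained case. Algorithm~\ref{RHC} replaces the minimization of $J_\infty$ by a sequence of problems with finite horizon.

\begin{algorithm}[htbp]
\caption{RHC($\delta,T$)}\label{RHC}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, sampling time $\delta\in(0,T]$, initial error $\bv_{rh}(0)=\bv_0:=\by_0-\hat\by_0$.
\FOR{$i=0,1,2,\dots$}
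\STATE Put $t_i=i\delta$ and choose any global minimizer of $J_T(\cdot\,;t_i,\bv_{rh}(t_i))$ among admissible controls.
\STATE On $[t_i,t_i+\delta]$, let $\bu_{rh}$ be this minimizer and $\bv_{rh}$ its state.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Azmi, Frei and Sauer \cite[Theorem 2]{AFS} analyzed this algorithm for $M=\infty$ under the regularity condition \eqref{RA} below. For large $N$ and $T\ge T^*(\delta,N)$, they obtained \eqref{goal} and a suboptimality estimate for initial errors in a small ball, whose radius depends on $T$.

\medskip
\noindent\textbf{Theoretical result.} Assume \eqref{RA}, and suppose that $\hat{\mathbf h}$ has zero net flux through each component of $\partial\Omega$. Then there are $N_*,M_*,T^*$ such that, for $N\ge N_*$, $M\ge M_*$, $T\ge T^*$ and $0<\delta\le T$, Algorithm~\ref{RHC} achieves \eqref{goal} for \emph{every} initial error in the energy space. Its cost exceeds the optimal one by a relative error $O(e^{-2\zeta T})$. No constant depends on $\bv_0$, $\delta$, $T$, $N$ or $M$. Without the flux condition, this holds on every ball of initial errors, with thresholds and constants depending on the radius.

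\medskip
The flux condition is automatic if $\Omega$ is simply connected or if the walls are impermeable. There is no restriction on the viscosity, on the size of $\hat\by$, or on the size and position of $\omega$.

\subsection{Related Work}
Local stabilization to nonstationary flows by finitely many interior actuators goes back to Barbu, Rodrigues and Shirikyan \cite{BRS}. Local results for RHC were obtained in \cite{Azmi} for strong solutions in three dimensions and in \cite{AFS} for weak solutions in two. The analysis of RHC without terminal conditions rests on relaxed dynamic programming \cite{GR,RA}. We use this method together with a sublevel set argument of the kind found in \cite{BGW}. Stability of reduced-order RHC for parabolic equations is studied in \cite{AV,AKV}. For \eqref{NS} it is left open in \cite{AFS}.

Global controllability with no-slip walls, a problem of J.-L.~Lions, was recently settled by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}. In particular, \cite[Theorem 4]{HLZ} gives global null controllability of the error equation by a localized force when the background flow is of class $C^\infty$. The closest stabilization result that we know is \cite[Theorem 1.2]{HHLZ}. It gives semiglobal tracking in three dimensions by a specially constructed dynamic output feedback. There the reference is smooth, vanishes on the wall and is uniformly bounded in $C^2$, and the number of actuators may depend on the size of the initial error. These results do not concern RHC.

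\subsection{Contributions}
\begin{itemize}
\item Theorem~\ref{thm:main} makes \cite[Theorem 2]{AFS} global under the flux condition and semiglobal without it. It also provides a horizon independent of the sampling time, and a rate for the suboptimality factor.

\item Theorem~\ref{thm:control} gives global approximate null controllability around every bounded solenoidal field in $L^2(H^1)\cap H^1(H^{-1})$. The smooth case \cite{HLZ} is not enough for our purpose. Indeed, uniformity in time requires controllability around all limits of time translates of $\hat\by$, and under \eqref{RA} these need not be smooth even if $\hat\by$ is.

Several ideas in the proof are known. Transporting the state through the control region comes from Coron's return method \cite{Coron}. Producing the transport by Lie brackets of oscillating potential flows with small wall traces is the mechanism of \cite{HLZ}. Enlarging the set of available forces step by step is in the spirit of \cite{AS}. We add two ingredients. The first is an explicit family of multipoles that can be cut off inside $\Omega$, so that no oscillating wall layer has to be constructed. The second is an estimate for weak solutions that is independent of the speed of the transport.

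\item Theorem~\ref{thm:rom} gives global exponential stability of the full system when the controls are computed from Galerkin reduced models. It requires the flux condition, $M_*\le M<\infty$, and reduced spaces containing a fixed number of Stokes modes.
\end{itemize}

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} collects notation and estimates for the error equation. Section~\ref{sec:stab} contains the main theorem, and Section~\ref{sec:rom} treats reduced models. Section~\ref{sec:end} lists what remains open. Theorem~\ref{thm:control} is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and Functional Spaces}
Bold symbols $\bL^q$, $\bH^q$ denote Lebesgue and Sobolev spaces of vector fields on $\Omega$, and $\bL^2_\omega$ consists of the fields in $\bL^2$ that vanish outside $\omega$. Let $\mathcal D$ be the space of smooth solenoidal fields with compact support in $\Omega$. Its closures in $\bL^2$ and $\bH^1_0$ are $H$ and $V$, with $\|\bv\|_V=\|\nabla\bv\|_{L^2}$. We write $(\cdot,\cdot)$ for the $L^2$ product, $\Pi$ for the Leray projection and its extension $\bH^{-1}\to V'$, and $\cA$ for the Stokes operator, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. For $\bphi\in V$ set
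\[
\langle\cN(\bv),\bphi\rangle=-\int_\Omega\bv\otimes\bv:\nabla\bphi,\qquad
\langle\cB(\ba)\bv,\bphi\rangle=-\int_\Omega(\ba\otimes\bv+\bv\otimes\ba):\nabla\bphi.
\]
On a bounded interval $I$ we use $W(I)=L^2(I;V)\cap H^1(I;V')\subset C(\bar I;H)$ and
\[
\|\bv\|_{\mathcal E}:=\|\bv\|_{L^\infty(I;H)}+\|\bv\|_{L^2(I;V)}.
\]
The interval is omitted from norms when it is clear. Ladyzhenskaya's inequality gives $\|\bv\|_{L^4(\bL^4)}\le C\|\bv\|_{\mathcal E}$. Finally, $\bv^\perp=(-v_2,v_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$ and $\curl\bv=\partial_1v_2-\partial_2v_1$.

\subsection{Translated system}
The following assumption is that of \cite{AFS} and is in force throughout.

\begin{assumption}
The field $\hat\by$ is solenoidal, and for some $\hat\epsilon>0$, $\sigma>6/5$ and $R>0$,
\begin{equation}\label{RA}\tag{RA}
\|\hat\by\|_{L^\infty((0,\infty)\times\Omega)}+\sup_{s\ge0}\|\partial_t\hat\by\|_{L^2((s,s+\hat\epsilon);\bL^\sigma)}+\sup_{s\ge0}\|\nabla\hat\by\|_{L^2((s,s+\hat\epsilon);L^3)}\le R.
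\end{equation}
\end{assumption}

The flux condition is assumed only where we say so. It reads
\begin{equation}\label{FC}\tag{FC}
\int_\Gamma\hat{\mathbf h}(t)\cdot\mathbf n\,dS=0\quad\text{for every component $\Gamma$ of $\partial\Omega$ and a.e.\ }t>0.
\end{equation}

Let $\mathcal Y_K$ be the set of solenoidal fields $\ba$ on $(0,1)\times\Omega$ with
\[
\|\ba\|_{L^\infty}+\|\ba\|_{L^2(\bH^1)}+\|\partial_t\ba\|_{L^2(\bH^{-1})}\le K.
\]
By the Aubin--Lions lemma and the $L^\infty$ bound, $\mathcal Y_K$ is compact in $L^4(\bL^4)$. Its elements are weakly continuous from $[0,1]$ to $\bL^2$. Since $\bL^\sigma\subset\bH^{-1}$, all translates $\hat\by(s+\cdot)$, $s\ge0$, belong to one set $\mathcal Y_K$.

We consider the equation
\begin{equation}\label{tr}
\partial_t\bv+\nu\cA\bv+\cB(\ba)\bv+\cN(\bv)=\Pi\bff,\qquad\bv(s)=\bar\bv.
\end{equation}
The error $\by-\hat\by$ solves it with $\ba=\hat\by$ and $\bff=\sum_iu_i\mathbf 1_{\mathbf R_i}$. We call this case the \emph{controlled system}. The actuators will be orthonormal, so that $\|\bff\|_{\bL^2}=|\bu|_2$.

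\begin{proposition}\label{prop:basic}
Let $I=(s,s+T)$ be bounded, let $\ba$ be solenoidal with $|\ba|\le K$, and let $\bar\bv\in H$ and $\bff\in L^2(I;\bL^2)$.
\begin{enumerate}
\item[(i)] Equation \eqref{tr} has a unique solution $\bv\in W(I)$, and
\begin{equation}\label{energy}
\frac d{dt}\|\bv\|_H^2+\nu\|\bv\|_V^2\le\frac{K^2}\nu\|\bv\|_H^2+2\|\bff\|_{\bL^2}\|\bv\|_H.
\end{equation}
\item[(ii)] Two such solutions satisfy
\[
\|\bv-\bv'\|_{\mathcal E}\le C\bigl(\|\bar\bv-\bar\bv'\|_H+\|\Pi(\bff-\bff')\|_{L^2(V')}+\|\ba-\ba'\|_{L^4(\bL^4)}\bigr),
\]
where $C$ depends only on $\Omega,\nu,K,T$ and a bound for the initial states and forces.
\item[(iii)] If $\bar\bv_n\rightharpoonup\bar\bv$ in $H$, $\bff_n\to\bff$ in $L^2(\bL^2)$, and $\ba_n\to\ba$ in $L^4(\bL^4)$ with $\ba_n$ solenoidal and $|\ba_n|\le K$, then $\bv_n\to\bv$ in $C([t,s+T];H)$ for every $t\in I$.
\end{enumerate}
\end{proposition}

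\begin{proof}
Existence follows by Galerkin approximation as in \cite[Chapter III]{Temam}. Testing with $\bv$ gives \eqref{energy}, because $\langle\cN(\bv),\bv\rangle=0$ and $|\langle\cB(\ba)\bv,\bv\rangle|\le K\|\bv\|_H\|\bv\|_V$. For $\be=\bv-\bv'$ the same test yields
\[
\frac d{dt}\|\be\|_H^2+\nu\|\be\|_V^2\le C(1+\|\bv'\|_V^2)\|\be\|_H^2+C\|\Pi(\bff-\bff')\|_{V'}^2+C\|\ba-\ba'\|_{\bL^4}^2\|\bv'\|_{\bL^4}^2.
\]
Gronwall's inequality gives (ii) and uniqueness. In (iii), the sequence $\bv_n$ is bounded in $W(I)$ and hence relatively compact in $L^2(H)$. Every limit point solves \eqref{tr}, so $\bv_n\to\bv$ in $L^2(H)$. Each subsequence therefore has a further subsequence that converges in $H$ at some time in $(s,t)$. Apply (ii) from that time on.
\end{proof}

For the controlled system, \eqref{energy} gives a constant $c_0=c_0(R,\nu,\beta)>0$ with
\begin{equation}\label{smooth}
\frac d{dt}\|\bv\|_H^2\le c_0\ell,\qquad\|\bv(t+\tau)\|_H^2\le\Bigl(c_0+\frac2\tau\Bigr)\int_t^{t+\tau}\ell\quad(\tau>0).
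\end{equation}
The second inequality follows by integrating the first from $t'$ to $t+\tau$ and averaging over $t'\in(t,t+\tau)$. The next estimate is the only place where \eqref{FC} is used. Its proof is Hopf's classical cutoff argument.

\begin{proposition}\label{prop:diss}
Under \eqref{FC} there are $\kappa,c_a>0$, independent of the actuators, such that every solution of the controlled system satisfies
\begin{equation}\label{diss}
\|\bv(t)\|_H\le e^{-\kappa(t-s)}\|\bv(s)\|_H+c_a(1+\|\bu\|_{L^\infty}),\qquad t\ge s\ge0.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{FC} we have $\hat\by=\nabla^\perp\psi$ with $\psi(t)$ of mean zero, and $|\psi|\le CR$. Let $d_\Omega=\dist(\cdot,\partial\Omega)$. For small $\epsilon>0$ there is a smooth function $0\le\theta\le1$ that equals one near $\partial\Omega$, vanishes where $d_\Omega\ge\epsilon$, and satisfies $|\nabla\theta|\le\epsilon/d_\Omega$; see \cite[Chapter II, \S1]{Temam}. Put $\bb=\nabla^\perp(\theta\psi)$ and $\bb_0=\hat\by-\bb$. Then $|\bb|\le CR\epsilon/d_\Omega$. By Hardy's inequality we can fix $\epsilon$ so that $|\langle\cB(\bb)\bz,\bz\rangle|\le\frac\nu2\|\bz\|_V^2$ on $V$.

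The field $\bb_0$ is bounded, solenoidal and compactly supported in $\Omega$. The sum $\bz=\bv+\bb_0$ solves
\[
\partial_t\bz+\nu\cA\bz+\cB(\bb)\bz+\cN(\bz)=\Pi\bff+\bF,\qquad\bF=\partial_t\bb_0+\nu\cA\bb_0+\cB(\bb)\bb_0+\cN(\bb_0).
\]
By \eqref{RA} and the Poincar\'e inequality for $\partial_t\psi$, the norms $\|\bF\|_{L^2((t,t+1);V')}$ are bounded uniformly in $t$. Testing with $\bz$ gives $\frac d{dt}\|\bz\|_H^2+2\kappa\|\bz\|_H^2\le C(\|\bF\|_{V'}^2+|\bu|_2^2)$ for some $\kappa>0$, and \eqref{diss} follows.
\end{proof}

\section{Stabilizability of RHC}\label{sec:stab}
We use the actuators of \cite{AFS}. Divide $\omega$ into $d\times d$ congruent rectangles. Each cell carries its $L^2$-normalized indicator function in each of the two velocity components, so $N=2d^2$. Let $P_N$ be the orthogonal projection of $\bL^2$ onto the span of these $N$ fields. The Poincar\'e inequality on the cells and duality give
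\begin{equation}\label{proj}
\|\Pi(\bff-P_N\bff)\|_{V'}\le C_\omega N^{-1/2}\|\bff\|_{\bL^2},\qquad\bff\in\bL^2_\omega.
\end{equation}

For small errors we rely on \cite[Theorem 1]{AFS}. Applied with rate one and a single sufficiently fine partition, it has the following consequence. There are $r_0,c_L>0$ such that, for all $s\ge0$ and $\|\bar\bv\|_H\le r_0$, some force $\bff\in L^\infty((s,\infty);\bL^2_\omega)$ and the corresponding solution of \eqref{tr} with $\ba=\hat\by$ satisfy
\begin{equation}\label{local}
\|\bv(t)\|_H+\|\bff(t)\|_{\bL^2}\le c_Le^{-(t-s)/2}\|\bar\bv\|_H,\qquad t\ge s.
\end{equation}
Errors that are not small are handled by the next theorem.

\begin{theorem}\label{thm:control}
Let $K>0$, $\ba\in\mathcal Y_K$, $\bar\bv\in H$ and $\epsilon>0$. There is $\bff\in L^\infty((0,1);\bL^2_\omega)$ such that the solution of \eqref{tr} with $\bv(0)=\bar\bv$ satisfies $\|\bv(1)\|_H<\epsilon$.
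\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{definition}
For $T\in(0,\infty]$, the value function $V_T(s,\bar\bv)$ is the infimum of $J_T(\bu;s,\bar\bv)$ over admissible controls, subject to the controlled system.
\end{definition}

Clearly $V_T\le V_\infty$. For finite $T$ the infimum is attained. Indeed, along a minimizing sequence the controls are bounded in $L^2$ and the states in $W(I)$. The admissible set is weakly closed, and compactness in $L^2(H)$ allows passage to the limit, as in \cite[Proposition 2]{AFS}. Thus Algorithm~\ref{RHC} is well defined.

\begin{proposition}\label{prop:cost}
Let $\rho\in(0,\infty]$, and assume \eqref{FC} if $\rho=\infty$. There are finite constants $N_*,M_*,\gamma>0$ such that, for all $N=2d^2\ge N_*$ and $M\in[M_*,\infty]$,
\begin{equation}\label{costbound}
V_\infty(s,\bar\bv)\le\gamma\|\bar\bv\|_H^2\qquad\text{for all }s\ge0\text{ and }\bar\bv\in H\text{ with }\|\bar\bv\|_H\le\rho.
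\end{equation}
\end{proposition}

\begin{proof}
We show that for $N\ge N_*$ and every such pair $(s,\bar\bv)$ there are a time $\tau\in[1,C]$ and a control on $(s,s+\tau)$ with
\begin{equation}\label{halve}
\|\bv(s+\tau)\|_H\le\tfrac12\|\bar\bv\|_H,\qquad\|\bu\|_{L^\infty}\le\min\{M_*,C\|\bar\bv\|_H\}.
\end{equation}
Here $N_*$, $M_*$ and $C$ do not depend on $s$, $\bar\bv$ or $N$. By \eqref{energy}, such a step costs at most $C'\|\bar\bv\|_H^2$. Concatenating steps then gives \eqref{costbound} with $\gamma=4C'/3$. Put $\rho_0=\rho$ if $\rho<\infty$, and $\rho_0=4c_a$ otherwise.

\emph{Case $\|\bar\bv\|_H\le r_0$.} Choose $\tau\ge1$ with $c_Le^{-\tau/2}\le1/4$, and replace the force in \eqref{local} by $P_N\bff$. By \eqref{proj} and Proposition~\ref{prop:basic}(ii), the final state changes by at most $CN^{-1/2}\|\bar\bv\|_H$. Hence \eqref{halve} holds for large $N$, with $\|\bu\|_{L^\infty}\le c_L\|\bar\bv\|_H\le c_Lr_0$.

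\emph{Case $r_0<\|\bar\bv\|_H\le\rho_0$.} Give the closed ball of radius $\rho_0$ in $H$ its weak topology, and $\mathcal Y_K$ the topology of $L^4(\bL^4)$. Their product is compact and metrizable. For each pair $(\bar\bv,\ba)$ in it, Theorem~\ref{thm:control} provides a force with $\|\bv(1)\|_H<r_0/4$. By Proposition~\ref{prop:basic}(iii), the same force works on a neighborhood of the pair. So finitely many forces $\bff_1,\dots,\bff_J\in L^\infty(\bL^2_\omega)$ serve all pairs, including all pairs $(\bar\bv,\hat\by(s+\cdot))$. For large $N$, replacing $\bff_j$ by $P_N\bff_j$ changes the final state by at most $r_0/4$, uniformly over the pairs. This gives \eqref{halve} with $\tau=1$, since the controls are bounded by $\max_j\|\bff_j\|_{L^\infty(\bL^2)}$ and $\|\bar\bv\|_H>r_0$.

\emph{Case $\|\bar\bv\|_H>\rho_0$.} This occurs only for $\rho=\infty$. Take $\bu=0$ and $\tau\ge1$ with $e^{-\kappa\tau}\le1/4$, and use \eqref{diss}.
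\end{proof}

With $\gamma$ from this proposition, we define
\begin{equation}\label{constants}
\zeta=\frac1{4\gamma},\quad c_1=c_0+2,\quad c_2=\max\{\gamma,e^{c_0}\},\quad C_0=\frac{c_1c_2e^{2\zeta}}{1-e^{-\zeta}},\quad T^*=\frac{\log C_0}\zeta.
\end{equation}
Then $C_0\ge2$ and $T^*\ge2$. For $T\ge T^*$ we have
\begin{equation}\label{Tstar}
C_0e^{-2\zeta T}\le e^{-\zeta T}\le\tfrac12.
\end{equation}
The next lemma describes one step of the algorithm. The tolerance $\eta$ is needed only in Section~\ref{sec:rom}.

\begin{lemma}\label{lem:step}
Assume \eqref{costbound}, and let $T\ge T^*$, $0<\delta\le T$ and $\sV:=V_T(s,\bar\bv)\le\gamma\rho^2$. Let $\bu$ be admissible with $J_T(\bu;s,\bar\bv)\le\sV+\eta$, where $\eta\ge0$, and $\eta=0$ if $\rho<\infty$. Then the remaining cost $\cJ(t):=\int_t^{s+T}\ell$ satisfies
\begin{align}
\cJ(t)&\le e^{-2\zeta(t-s)}\sV+\eta\qquad(s\le t\le s+T),\label{tail}\\
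V_T(s+\delta,\bv(s+\delta))&\le\cJ(s+\delta)+C_0(1-e^{-\zeta\delta})(e^{-2\zeta T}\sV+\eta)\label{shift}\\
&\le e^{-\zeta\delta}\sV+(1+C_0)\eta.\label{contract}
\end{align}
\end{lemma}

\begin{proof}
Replacing $\bu$ after time $t$ by an optimal control shows that $\cJ(t)-\eta\le V_{s+T-t}(t,\bv(t))$. We claim that $\cJ(t)-\eta\le\gamma\|\bv(t)\|_H^2$. If $\|\bv(t)\|_H\le\rho$, this follows from \eqref{costbound}. Otherwise it follows from $\cJ(t)\le\sV\le\gamma\rho^2$. Hence $\cJ-\eta\le2\gamma\ell=-2\gamma\cJ'$ almost everywhere, which gives \eqref{tail}.

By \eqref{smooth} and \eqref{tail}, the terminal state $\bv_T=\bv(s+T)$ satisfies
\[
\|\bv_T\|_H^2\le c_1\cJ(s+T-1)\le c_1e^{2\zeta}(e^{-2\zeta T}\sV+\eta).
\]
If $\rho<\infty$, the right-hand side is at most $C_0e^{-2\zeta T}\rho^2\le\rho^2$. We continue $\bu$ on $(s+T,s+T+\delta)$ by zero if $\delta\le1$, and by an optimal control for this interval if $\delta>1$. By \eqref{smooth} in the first case and \eqref{costbound} in the second, the added cost is at most $c_2\min\{\delta,1\}\|\bv_T\|_H^2$. Concavity gives $(1-e^{-\zeta})\min\{\delta,1\}\le1-e^{-\zeta\delta}$, and \eqref{shift} follows.

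Finally, $C_0e^{-2\zeta T}\le e^{-\zeta\delta}$ by \eqref{Tstar}. Inserting \eqref{tail} into \eqref{shift}, we see that the coefficient of $\sV$ is at most $e^{-2\zeta\delta}+e^{-\zeta\delta}(1-e^{-\zeta\delta})=e^{-\zeta\delta}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{RA} and let $\beta>0$. Let $\rho\in(0,\infty]$, and assume \eqref{FC} if $\rho=\infty$. There are finite positive constants $N_*,M_*,T^*,C_0,c_H,\zeta$, depending only on $\Omega,\omega,\nu,\beta,\hat\by$ and $\rho$, with the following property. For all
\[
N=2d^2\ge N_*,\qquad M\in[M_*,\infty],\qquad T^*\le T<\infty,\qquad0<\delta\le T,
\]
and all $\bv_0\in H$ with $\|\bv_0\|_H\le\rho$, every control generated by Algorithm~\ref{RHC} satisfies
\begin{equation}\label{subopt}
\alpha V_\infty(0,\bv_0)\le\alpha J_\infty(\bu_{rh};0,\bv_0)\le V_T(0,\bv_0)\le V_\infty(0,\bv_0),\qquad\alpha:=1-C_0e^{-2\zeta T}\ge\tfrac12,
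\end{equation}
and
\begin{equation}\label{decay}
\|\bv_{rh}(t)\|_H^2\le c_He^{-\zeta t}\|\bv_0\|_H^2\qquad\text{for all }t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Take the constants of Proposition~\ref{prop:cost} and \eqref{constants}. Put $\sV_i=V_T(t_i,\bv_{rh}(t_i))$. Let $\cJ_i$ be the remaining cost of the $i$th minimizer, and let $\ell_{rh}$ be the running cost of the closed loop. We have $\sV_0\le\gamma\|\bv_0\|_H^2\le\gamma\rho^2$. By induction, Lemma~\ref{lem:step} applies at each step with $\eta=0$, and \eqref{contract} gives $\sV_i\le e^{-\zeta t_i}\sV_0$. By \eqref{tail},
\[
\int_{t_i}^{t_{i+1}}\ell_{rh}=\sV_i-\cJ_i(t_{i+1})\ge(1-e^{-\zeta\delta})\sV_i.
\]
Therefore \eqref{shift} implies $\sV_{i+1}\le\sV_i-\alpha\int_{t_i}^{t_{i+1}}\ell_{rh}$. Summation gives $\alpha\int_{t_i}^\infty\ell_{rh}\le\sV_i$ for every $i$. The case $i=0$ is the middle inequality in \eqref{subopt}, and the outer two hold by definition.

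For $t\in[t_i,t_{i+1}]$ we obtain
\[
\int_t^\infty\ell_{rh}\le\cJ_i(t)+2\sV_{i+1}\le3\gamma e^{-\zeta t}\|\bv_0\|_H^2.
\]
Now \eqref{smooth} gives $\|\bv_{rh}(t)\|_H^2\le3c_1\gamma e^{-\zeta(t-1)}\|\bv_0\|_H^2$ for $t\ge1$, and $\|\bv_{rh}(t)\|_H^2\le(1+3c_0\gamma)\|\bv_0\|_H^2$ for $t\le1$. So \eqref{decay} holds with $c_H=e^\zeta(1+3c_1\gamma)$.
\end{proof}

\begin{remark}
For $M=\infty$, the equations, actuators, cost and algorithm are those of \cite{AFS}. The oscillating forces of the appendix serve only to bound the value function. The algorithm does not have to construct them.
\end{remark}

\section{Reduced-order receding horizon control}\label{sec:rom}
Let $X\subset V$ be finite dimensional. Denote by $\bv^X$ the Galerkin approximation in $X$ of the controlled system, started from the $H$-orthogonal projection of $\bar\bv$. Let $J_T^X$ be the cost \eqref{cost} with $\bv^X$ in place of $\bv$. The \emph{reduced scheme} is Algorithm~\ref{RHC} with a global minimizer of $J_T^{X_i}$ in step $i$. This control is applied to the full system, whose state we denote by $\bv_{mrh}$. The spaces $X_i$ may change from step to step in any way. For example, they may be proper orthogonal decomposition (POD) spaces of snapshots in $V$, enlarged by the modes required below.

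\begin{theorem}\label{thm:rom}
Assume \eqref{RA} and \eqref{FC}, and take the constants of Theorem~\ref{thm:main} for $\rho=\infty$. Fix $N\ge N_*$, $M_*\le M<\infty$, $T\ge T^*$ and $0<\delta\le T$. There are $n\in\mathbb N$ and $c,\zeta'>0$ such that, whenever every $X_i$ contains the first $n$ Stokes eigenfunctions,
\[
\|\bv_{mrh}(t)\|_H^2\le ce^{-\zeta't}\|\bv_0\|_H^2\qquad\text{for all }\bv_0\in H\text{ and }t\ge0.
\]
\end{theorem}

\begin{proof}
Put $\varrho=c_a(1+M)$. Constants $C$ do not depend on $n$, on the spaces, or on the initial time.

\emph{Step 1: the reduction error.} Let $\|\bar\bv\|_H\le2\varrho$, let $\bu$ be admissible on $(s,s+T)$, and put $b=\|\bar\bv\|_H+\|\bu\|_{L^2}$. Both $\bv$ and $\bv^X$ satisfy \eqref{energy}, so their $\mathcal E$-norms are at most $Cb$. Thus $g:=\|\hat\by\|_{\bL^4}+\|\bv\|_{\bL^4}+\|\bv^X\|_{\bL^4}$ is uniformly bounded in $L^4(s,s+T)$.

Split $\be=\bv-\bv^X=\be_1+\be_2$, where $\be_1$ is the projection onto the first $n$ eigenfunctions. Then $\be_1(s)=0$, $\|\be_2\|_{L^\infty(H)}\le Cb$ and $\|\be_2\|_{L^2(H)}\le C\lambda_n^{-1/2}b$. Write $|\be_1|_\pm=\|\cA^{\pm1/4}\be_1\|_H$. We test both equations with $\cA^{-1/2}\be_1\in X$ and use $D(\cA^{3/4})\subset\bH^{3/2}\subset\mathbf W^{1,4}$. This gives
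\[
\frac12\frac d{dt}|\be_1|_-^2+\nu|\be_1|_+^2\le Cg\|\be\|_H|\be_1|_+\le Cg\bigl(|\be_1|_-^{1/2}|\be_1|_+^{1/2}+\|\be_2\|_H\bigr)|\be_1|_+.
\]
By Young's inequality,
\[
\frac d{dt}|\be_1|_-^2+\nu|\be_1|_+^2\le Cg^4|\be_1|_-^2+Cg^2\|\be_2\|_H^2.
\]
The last term has integral at most $C\|\be_2\|_{L^\infty(H)}\|\be_2\|_{L^2(H)}\le C\lambda_n^{-1/2}b^2$. Gronwall's inequality gives $\|\be\|_{L^2(H)}\le C\lambda_n^{-1/4}b$, and hence $|J_T-J_T^X|\le C\lambda_n^{-1/4}b^2$.

Comparison with the zero control shows that $b\le C\|\bar\bv\|_H$ for minimizers of either cost. So a reduced minimizer $\bu^X$ satisfies
\begin{equation}\label{near}
J_T(\bu^X;s,\bar\bv)\le V_T(s,\bar\bv)+\epsilon_n\|\bar\bv\|_H^2,\qquad\epsilon_n=C\lambda_n^{-1/4}.
\end{equation}

\emph{Step 2: the closed loop.} Let $t_j$ be the first sampling time with $e^{-\kappa t_j}\|\bv_0\|_H\le\varrho$. By \eqref{diss},
\begin{equation}\label{transient}
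\|\bv_{mrh}(t)\|_H\le(1+e^{\kappa\delta})e^{-\kappa t}\|\bv_0\|_H\quad(t\le t_j),\qquad\|\bv_{mrh}(t)\|_H\le2\varrho\quad(t\ge t_j).
\end{equation}
Put $x_i=\|\bv_{mrh}(t_i)\|_H^2$, $\sV_i=V_T(t_i,\bv_{mrh}(t_i))$ and $c_\delta=c_0+2/\delta$. For $i\ge j$, estimates \eqref{near}, \eqref{contract} and \eqref{smooth} give
\[
\sV_{i+1}\le e^{-\zeta\delta}\sV_i+(1+C_0)\epsilon_nx_i,\qquad x_{i+1}\le c_\delta(\sV_i+\epsilon_nx_i).
\]
Let $q=e^{-\zeta\delta/2}$. Choose $\theta>0$ with $q^2+\theta c_\delta=q$, and then $n$ with $(1+C_0+\theta c_\delta)\epsilon_n\le q\theta$. It follows that
\[
\sV_i+\theta x_i\le q^{i-j}(\sV_j+\theta x_j)\le q^{i-j}(\gamma+\theta)x_j.
\]
On $[t_i,t_{i+1}]$ we have $\|\bv_{mrh}\|_H^2\le x_i+c_0(\sV_i+\epsilon_nx_i)$. Together with \eqref{transient}, this proves the claim with $\zeta'=\min\{2\kappa,\zeta/2\}$.
\end{proof}

\section{Concluding remarks}\label{sec:end}
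The smallness condition in \cite[Theorem 2]{AFS} is not needed once the actuators are sufficiently numerous and the horizon is sufficiently long. Under \eqref{FC}, both can be chosen independently of the initial state.

Three questions remain. First, our thresholds come from compactness, so we have no bound for them in terms of the Reynolds number. Second, for nonzero fluxes we do not know whether one set of actuators serves all initial states; an estimate such as \eqref{diss} would suffice. Third, our theorems concern global minimizers. They do not cover stationary points of the open-loop problems, or POD spaces without added Stokes modes.

\appendix
\section{Proof of Theorem \ref{thm:control}}\label{app}
Fix $\ba\in\mathcal Y_K$. We consider the largest open set in which instantaneous changes of the velocity can be imitated by forces in $\omega$. We show that this set is invariant under certain local rotations, and conclude that it is all of $\Omega$.

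\medskip
\noindent\textbf{Step 1: attainable jumps.}
For $0\le s<t\le1$, let $\cR(s,t;\bv_0)$ be the closure in $H$ of the set of states $\bv(t)$, where $\bv$ solves \eqref{tr} with $\bv(s)=\bv_0$ and some $\bff\in L^2((s,t);\bL^2_\omega)$. By Proposition~\ref{prop:basic}(ii),
\begin{equation}\label{trans}
\bv_1\in\cR(s,t;\bv_0)\quad\Longrightarrow\quad\cR(t,t';\bv_1)\subset\cR(s,t';\bv_0)\quad\text{for }t<t'\le1.
\end{equation}
Write $\bv_0\to_s\bv_1$ if $\cR(s,t;\bv_1)\subset\cR(s,t;\bv_0)$ for all $t\in(s,1]$. This relation is transitive. We shall verify it by the criterion
\begin{equation}\label{crit}
t_n\downarrow s,\quad\bz_n\in\cR(s,t_n;\bv_0),\quad\bz_n\rightharpoonup\bv_1\text{ in }H\qquad\Longrightarrow\qquad\bv_0\to_s\bv_1.
\end{equation}
To prove \eqref{crit}, fix $t>s$ and a force in $L^2(\bL^2_\omega)$. Let $\bv$ and $\bv_n$ be the solutions with $\bv(s)=\bv_1$ and $\bv_n(t_n)=\bz_n$. Extend $\ba$ and the force by zero, and shift $\bv_n$ in time so that it starts at $s$. Translations are continuous in $L^4(\bL^4)$ and $L^2(\bL^2)$, so Proposition~\ref{prop:basic}(iii) gives $\bv_n(t)\to\bv(t)$. By \eqref{trans}, $\bv_n(t)\in\cR(s,t;\bv_0)$, and this set is closed.

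Define
\[
E:=\{\be\in H:\ \bv_0\to_s\bv_0+c\be\ \text{ for all }s\in[0,1),\ \bv_0\in H,\ c\in\R\}.
\]
By transitivity and Proposition~\ref{prop:basic}(ii), $E$ is a closed subspace of $H$. Call an open set $\cO'\subset\Omega$ \emph{good} if $\Pi\bg\in E$ for all $\bg\in C_c^\infty(\cO';\R^2)$. By a partition of unity, the union $\cO$ of all good sets is good.

The set $\omega$ is good. Indeed, let $\bg\in C_c^\infty(\omega;\R^2)$ and apply the force $\bg/\tau$ on $(s,s+\tau)$. By \eqref{energy}, the solution is bounded in $L^\infty(H)$ uniformly in $\tau$. Hence $(\bv(s+\tau)-\bv_0-\bg,\bphi)=O(\tau)$ for every $\bphi\in\mathcal D$, and \eqref{crit} applies.

It suffices to prove that $\cO=\Omega$. In that case $E=H$, so $\bar\bv\to_00$ and $0\in\cR(0,1;\bar\bv)$. The theorem then follows from the density of $L^\infty(\bL^2_\omega)$ in $L^2(\bL^2_\omega)$.

\begin{lemma}\label{lem:force}
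If $\bv$ solves \eqref{tr} on $(s,t)$ with $\bv(s)=\bv_0$ and $\Pi\bff\in L^2((s,t);E)$, then $\bv(t)\in\cR(s,t;\bv_0)$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:basic}(ii) we may assume that $\bff$ vanishes on some interval $(t',t)$. Let $s_k=s+k(t-s)/n$. Let $\bv_n$ start from $\bv_0$, jump by $\int_{s_k}^{s_{k+1}}\Pi\bff\in E$ at time $s_k$ for $0\le k<n$, and evolve without force in between. The definition of $E$ and \eqref{trans} give $\bv_n(t)\in\cR(s,t;\bv_0)$.

The norms of the jumps add up to at most $\|\Pi\bff\|_{L^1(H)}$, so \eqref{energy} bounds $\|\bv_n\|_{\mathcal E}$ uniformly. Let $\mathbf j_n(\cdot)$ be the sum of the jumps made so far. It converges to $\int_s^\cdot\Pi\bff$ uniformly in $H$. The continuous functions $\bv_n-\mathbf j_n$ start at $\bv_0$ and are bounded in $L^\infty(H)\cap H^1(V')$. By the Arzel\`a--Ascoli theorem, a subsequence of $\bv_n$ converges in $L^\infty(V')$. By interpolation with $L^2(V)$, it converges in $L^2(H)$. Passing to the limit in the integrated equation shows that the limit is $\bv$. A further subsequence converges in $H$ at some time in $(t',t)$. No nonzero jump occurs after that time, so it also converges at $t$.
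\end{proof}

\medskip
\noindent\textbf{Step 2: a rotation produced by multipoles.}
Let $D_r(x_0)$ be the open disc with center $x_0$ and radius $r$, and put $D_r=D_r(0)$. Fix any number $L>10^{525}$; only its independence of all data matters. Let $A_L=\{L\le|x|\le2L\}$. The following lemma moves points outside $D_3$ by fields that are almost gradients there.

\begin{lemma}\label{lem:multi}
Let $\Theta\in C_c^\infty(D_5)$ be radial, and let $\Psi_t$ be the flow of $\nabla^\perp\Theta$. There are smooth solenoidal fields $\bU_m$ on $[0,1]\times\R^2$, with flows $\Phi^m_t$, such that:
\begin{enumerate}
\item[(a)] $\bU_m=\nabla\pi_m+\bU_m^{\rm in}+\bU_m^{\rm out}$, where $\pi_m$, $\bU_m^{\rm in}$, $\bU_m^{\rm out}$ are smooth and supported in $\overline D_{2L}$, $\overline D_3$, $A_L$, respectively;
\item[(b)] $\bU_m^{\rm out}\to0$ and $\bU_m\to0$ in $C^2([0,1]\times A_L)$;
\item[(c)] $\sup_{0\le t\le1}\|\Phi_t^m-\Psi_t\|_{C^3(\R^2)}\to0$.
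\end{enumerate}
\end{lemma}

\begin{proof}
Define $q\in C^\infty([0,1])$ by $q(|x|^{-2})=\Theta(x)$ for $|x|\ge1$. It vanishes on $[0,1/25]$. Put $n=25m$. The Bernstein polynomials
\[
q_m(z)=\sum_{k=0}^nq(k/n)\binom nkz^k(1-z)^{n-k}
\]
converge to $q$ in $C^4([0,1])$; see \cite[Section 1.8]{Lorentz}. The terms with $k\le m$ vanish. Therefore
\[
q_m(z)=\sum_{j=m}^{n-1}b_jz^{j+1},\qquad\sum_j|b_j|\le3^n\|q\|_\infty.
\]

Let $\phi_j+\mathrm i\psi_j=(x_1+\mathrm ix_2)^{-j}$ and $\{\phi,\psi\}=\nabla^\perp\phi\cdot\nabla\psi$. The Cauchy--Riemann equations give
\begin{equation}\label{CR}
\nabla^\perp\phi_j=\nabla\psi_j,\qquad\nabla^\perp\psi_j=-\nabla\phi_j,\qquad\{\phi_j,\psi_j\}=j^2|x|^{-2j-2}.
\end{equation}
Take $\eta\in C_c^\infty(D_{2L}\setminus\overline D_1)$ equal to one for $2\le|x|\le L$, and $\eta_0\in C_c^\infty(D_3)$ equal to one on $\overline D_2$. With sums over $m\le j<n$, set
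\begin{gather*}
\mathbf X_j=\nabla^\perp(\eta\phi_j),\qquad\mathbf Y_j=\frac{2b_j}j\nabla^\perp(\eta\psi_j),\qquad\bW(\theta,x)=\sum_j(\mathbf X_j\cos j\theta+\mathbf Y_j\sin j\theta),\\
\Theta_m=\sum_j\frac{b_j}{j^2}\{\eta\phi_j,\eta\psi_j\},\qquad\bZ=\nabla^\perp\bigl(\eta_0(\Theta-\Theta_m)\bigr),\qquad\bP=\int_0^\theta\bW\,d\theta'.
\end{gather*}
The Lie bracket of $\nabla^\perp\phi$ and $\nabla^\perp\psi$ is $\nabla^\perp\{\phi,\psi\}$. Hence the mean of $(\bP\cdot\nabla)\bW$ over a period in $\theta$ is
\[
\sum_j\frac1{2j}\bigl((\mathbf X_j\cdot\nabla)\mathbf Y_j-(\mathbf Y_j\cdot\nabla)\mathbf X_j\bigr)=\nabla^\perp\Theta_m.
\]
Thus both $\bP$ and $\bQ:=\int_0^\theta\bigl((\bP\cdot\nabla)\bW-\nabla^\perp\Theta_m\bigr)d\theta'$ are periodic in $\theta$.

Put $\Lambda=10^n$. A fixed number of derivatives costs only a fixed power of $n$. So the $C^6$ norms in $(\theta,x)$ of $\bW,\bP,\bZ,\bQ$ are $O(n^{c}9^n)$ for some $c$, and they are at most $\Lambda$ for large $m$. On $A_L$ we gain the factor $|x|^{-j}\le L^{-m}$, so the $C^6$ norms of $\bW$ and $\Theta_m$ there are at most $\Lambda L^{-m}$. For $2\le|x|\le L$ we have $\Theta_m=q_m(|x|^{-2})$ by \eqref{CR}. Consequently
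\begin{equation}\label{drift}
\bZ+\nabla^\perp\Theta_m-\nabla^\perp\Theta=\nabla^\perp\bigl((1-\eta_0)(\Theta_m-\Theta)\bigr)\to0\quad\text{in }C^3(\R^2).
\end{equation}
We define
\[
h=\Lambda^{-4},\qquad\bU_m(t,x)=\bZ(x)+h^{-1}\bW(t/h^2,x).
\]

By \eqref{CR},
\[
\nabla^\perp(\eta\phi_j)=\nabla(\eta\psi_j)+\phi_j\nabla^\perp\eta-\psi_j\nabla\eta,\qquad
\nabla^\perp(\eta\psi_j)=-\nabla(\eta\phi_j)+\psi_j\nabla^\perp\eta+\phi_j\nabla\eta.
\]
The derivatives of $\eta$ are supported in $\overline D_2\cup A_L$, and $\bZ$ is supported in $D_3$. This gives (a). The norms in (b) are at most $Ch^{-5}\Lambda L^{-m}=C(10^{525}/L)^m$, which tends to zero.

For (c) we use a classical averaging argument (cf.\ \cite{KJ}) and keep track of the dependence on $\Lambda$. For large $m$, the map $F_\theta=\mathrm{id}+h\bP(\theta,\cdot)+h^2\bQ(\theta,\cdot)$ is a diffeomorphism of $\R^2$, with $F_0=\mathrm{id}$ and $\|F_\theta-\mathrm{id}\|_{C^6}\le2h\Lambda$. Write $\Phi^m_t=F_\theta\circ\Xi_t$ with $\theta=t/h^2$. Then $\Xi_t$ is the flow of
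\[
(DF_\theta)^{-1}\Bigl[\bZ\circ F_\theta+h^{-1}(\bW\circ F_\theta-\bW)-(\bP\cdot\nabla)\bW+\nabla^\perp\Theta_m\Bigr].
\]
By Taylor's formula, the bracket equals $\bZ+\nabla^\perp\Theta_m+O(h\Lambda^3)$ in $C^3(\R^2)$, uniformly in $\theta$. Also $(DF_\theta)^{-1}=I+O(h\Lambda)$ in $C^3$. Since $h\Lambda^3\to0$, \eqref{drift} shows that this field tends to $\nabla^\perp\Theta$ in $C^3$, uniformly in $t$. Hence $\Xi_t-\Psi_t\to0$ in $C^3$ uniformly in $t$, and (c) follows.
\end{proof}

\medskip
\noindent\textbf{Step 3: transport of weak solutions.}
Let $\Phi$ be a smooth area-preserving diffeomorphism that is the identity outside a compact subset of $\Omega$. Put
\[
\Phi_*\bphi=(D\Phi\,\bphi)\circ\Phi^{-1},\qquad\Phi^*\bg=D\Phi^\top(\bg\circ\Phi).
\]
Then $\Phi_*$ is an automorphism of $\mathcal D$ and of $H$, and $(\bg,\Phi_*\bphi)=(\Phi^*\bg,\bphi)$. For $s\in[0,1)$ and $\bv_0\in H$, we can therefore define $\mathcal T_\Phi^s\bv_0\in H$ by
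\begin{equation}\label{Tdef}
(\mathcal T^s_\Phi\bv_0+\ba(s),\Phi_*\bphi)=(\bv_0+\ba(s),\bphi)\qquad\text{for all }\bphi\in H.
\end{equation}
Fix a radial $\Theta_0\in C_c^\infty(D_5)$ equal to $|x|^2/2$ on $\overline D_4$. Given $x_0$ and $r$, let $\Psi^\vartheta$ be the flow of $\nabla^\perp\Theta_0$ at time $\vartheta\in\R$, conjugated by $x\mapsto x_0+rx$. It rotates $\overline D_{4r}(x_0)$ by the angle $\vartheta$, and its inverse is $\Psi^{-\vartheta}$.

\begin{lemma}\label{lem:transport}
Suppose that $\overline D_{3r}(x_0)\subset\cO$ and $\overline D_{3Lr}(x_0)\subset\Omega$. If $|\vartheta|$ is sufficiently small, then $\Psi=\Psi^\vartheta$ satisfies $\bv_0\to_s\mathcal T^s_\Psi\bv_0$ for all $s\in[0,1)$ and $\bv_0\in H$.
\end{lemma}

\begin{proof}
Fix $s$ and $\bv_0$. Let $I=(s,s+\tau)$ and $D=D_{3Lr}(x_0)$. Below, $C$ is independent of $\tau$, and $o(1)$ refers to $\tau\to0$, uniformly for times in $I$.

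\emph{The control.} Take a smooth $\varsigma:[0,1]\to[0,1]$ that vanishes near $0$ and equals one on $[1/2,1]$. Apply Lemma~\ref{lem:multi} to $\vartheta\Theta_0$ and set
\[
\bU(t,x)=\frac r\tau\,\varsigma'\Bigl(\frac{t-s}\tau\Bigr)\,\bU_m\Bigl(\varsigma\Bigl(\frac{t-s}\tau\Bigr),\frac{x-x_0}r\Bigr).
\]
Define $\bU^{\rm in}$ and $\bU^{\rm out}$ in the same way, and let $\Phi_t$ be the flow of $\bU$ with $\Phi_s=\mathrm{id}$. The field $\bU$ vanishes at $t=s$ and for $t\ge s+\tau/2$. For $\bullet\in\{\mathrm{in},\mathrm{out}\}$ put
\[
\bF^\bullet(\bw)=\partial_t\bU^\bullet-\nu\nabla^\perp\curl\bU^\bullet+(\curl\bU^\bullet)(\bw+\ba+\bU)^\perp.
\]
Let $\epsilon_0>0$ be a small absolute constant, fixed below. We take $|\vartheta|$ so small that $\|\Psi^{\vartheta'}-\mathrm{id}\|_{C^3}\le\epsilon_0/2$ for $|\vartheta'|\le|\vartheta|$. By Lemma~\ref{lem:multi}, we can then choose $m=m(\tau)$ so large that
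\begin{equation}\label{choice}
\sup_{t\in I}\|\Phi_t-\mathrm{id}\|_{C^3}\le\epsilon_0,\qquad\|\Phi_{s+\tau/2}-\Psi\|_{C^3}\le\tau,\qquad\|\bF^{\rm out}(\bw)\|_{\bL^2}\le1+\|\bw\|_H\quad(\bw\in H).
\end{equation}

Let $\bw\in W(I)$ solve
\begin{equation}\label{weq}
\partial_t\bw+\nu\cA\bw+\Pi(\xi\bU^\perp)=\Pi\bG,\qquad\bw(s)=\bv_0,
\end{equation}
where
\[
\xi=\curl(\bw+\ba),\qquad\bG=-\diver(\bw\otimes\bw+\ba\otimes\bw+\bw\otimes\ba)-\bF^{\rm out}(\bw).
\]
This is \eqref{tr} with a source in $L^2(\bL^2)$ and additional linear terms of order at most one with smooth coefficients. So $\bw$ exists for each $\tau$, as in Proposition~\ref{prop:basic}. We now use the identities $(\by\cdot\nabla)\by=(\curl\by)\by^\perp+\nabla|\by|^2/2$ and $\Delta\bU=\nabla^\perp\curl\bU$, together with Lemma~\ref{lem:multi}(a). They show that $\bv=\bw+\bU$ solves \eqref{tr} with the force $\bF^{\rm in}(\bw)$. This force belongs to $L^2(\bL^2)$ and is supported in $\overline D_{3r}(x_0)\subset\cO$. Its Leray projection thus takes values in $E$, and Lemma~\ref{lem:force} gives
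\begin{equation}\label{wreach}
\bw(t)\in\cR(s,t;\bv_0)\qquad\text{for }s+\tau/2\le t\le s+\tau.
\end{equation}

We must estimate $\bw$ without using the size of $\bU$. For $t\in\bar I$ let
\[
\sX(t)=\|\bw\|_{L^4((s,t);\bL^4)},\qquad\sY(t)=\sX(t)^2+\tau^{1/4}\sX(t).
\]
Time norms are taken over $(s,t)$. By H\"older's inequality and \eqref{choice},
\begin{equation}\label{Gbound}
\|\bG\|_{L^2(\bH^{-1})}+\|\bw\|_{L^2(H)}\le C\sY+o(1).
\end{equation}

\emph{The vorticity in $D$.} Fix $\chi\in C_c^\infty(D)$ equal to one near $\overline D_{2Lr}(x_0)$, which contains the support of $\bU$. Taking the curl of \eqref{weq}, we find that $\mu=\chi\xi$ satisfies in $\R^2$
\begin{equation}\label{mueq}
\partial_t\mu+\bU\cdot\nabla\mu-\nu\Delta\mu=g:=\chi\curl(\bG+\partial_t\ba-\nu\Delta\ba)-\nu(2\nabla\chi\cdot\nabla\xi+\xi\Delta\chi).
\end{equation}
Scalar Sobolev norms are taken over $\R^2$. We have
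\[
\|g\|_{H^{-2}}\le C\bigl(\|\bG\|_{\bH^{-1}}+\|\partial_t\ba\|_{\bH^{-1}}+\|\ba\|_{\bH^1}+\|\bw\|_H\bigr).
\]
Since $\ba$ is a fixed element of $\mathcal Y_K$, \eqref{Gbound} gives $\|g\|_{L^2(H^{-2})}\le C\sY+o(1)$.

The initial value $\mu(s)=\chi\curl(\bv_0+\ba(s))\in H^{-1}$ does not depend on $\tau$. We can thus choose $\mu_\tau\in C_c^\infty(\R^2)$ with $\|\mu_\tau-\mu(s)\|_{H^{-1}}+\tau^{1/4}\|\mu_\tau\|_{L^2}=o(1)$. As $\Phi_t$ preserves area, the function $\tilde\mu=\mu\circ\Phi_t-\mu_\tau$ solves
\[
\partial_t\tilde\mu-\nu\diver(\mathsf A\nabla\tilde\mu)=g\circ\Phi_t+\nu\diver(\mathsf A\nabla\mu_\tau),\qquad\mathsf A=(D\Phi_t)^{-1}(D\Phi_t)^{-\top}.
\]
The field $\bU$ no longer appears. By \eqref{choice}, composition with $\Phi_t^{\pm1}$ is uniformly bounded on $H^q$ for $|q|\le2$. So the right-hand side is bounded by $C\sY+o(1)$ in $L^2(H^{-2})$.

Since $\tilde\mu\in L^2(L^2)\cap H^1(H^{-2})$, we may test with $\phi=(1-\Delta)^{-1}\tilde\mu$. With an absolute constant $C_1$,
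\[
-\int_{\R^2}\tilde\mu\,\diver(\mathsf A\nabla\phi)\ge(1-C_1\epsilon_0)\|\tilde\mu\|_{L^2}^2-\|\tilde\mu\|_{H^{-1}}^2,
\]
because $\|\mathsf A-I\|_{W^{1,\infty}}=O(\epsilon_0)$. We fix $\epsilon_0$ so that $C_1\epsilon_0\le1/2$. Gronwall's inequality gives $\|\tilde\mu\|_{L^\infty(H^{-1})}+\|\tilde\mu\|_{L^2(L^2)}\le C\sY+o(1)$. By interpolation, the same bound holds in $L^4(H^{-1/2})$. Returning to $\mu$, we obtain
\begin{equation}\label{mubound}
\|\mu\|_{L^2(L^2)}+\|\mu\|_{L^4(H^{-1/2})}\le C\sY+o(1),\qquad\|\mu\|_{L^\infty(H^{-1})}\le C(1+\sY).
\end{equation}

\emph{The velocity in $\Omega$.} For $\bphi\in H$, let $\psi$ be the function of mean zero on the disc $D$ with $\nabla^\perp\psi=\bphi$ there, and put $S\bphi=\chi\psi$. The operator $S$ is bounded from $H$ to $H^1$ and from $V$ to $H^2$. Since $W^{1,4/3}(\R^2)\subset H^{1/2}$, it also satisfies $\|S\bphi\|_{H^{1/2}}\le C\|\bphi\|_{\bL^{4/3}}$. Define $\bk(t)\in H$ by $(\bk,\bphi)=\langle\mu,S\bphi\rangle$. As $\Pi$ is bounded on $\bL^{4/3}$, duality gives
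\begin{equation}\label{kbound}
\|\bk\|_H\le C\|\mu\|_{H^{-1}},\qquad\|\bk\|_{\bL^4}\le C\|\mu\|_{H^{-1/2}}.
\end{equation}
For $\bphi\in V$, equation \eqref{mueq} yields
\[
(\xi\bU^\perp,\bphi)=-\langle\bU\cdot\nabla\mu,S\bphi\rangle=\frac d{dt}(\bk,\bphi)-\langle\nu\Delta\mu+g,S\bphi\rangle.
\]
This removes $\bU$ from \eqref{weq} as well. Namely, $\bz=\bw+\bk$ satisfies, for $\bphi\in D(\cA)$,
\[
\frac d{dt}(\bz,\bphi)+\nu(\bz,\cA\bphi)=\langle\bG_1,\bphi\rangle+\nu(\bk,\cA\bphi),\qquad\langle\bG_1,\bphi\rangle:=\langle\bG,\bphi\rangle+\langle\nu\Delta\mu+g,S\bphi\rangle.
\]
By \eqref{Gbound} and \eqref{mubound}, $\|\bG_1\|_{L^2(V')}\le C\sY+o(1)$. Expanding in Stokes eigenfunctions gives $\bz=\bz_0+\bz_1+\bz_2$, where
\[
\bz_0(t)=e^{-\nu(t-s)\cA}\bz(s),\quad\bz_1(t)=\int_s^te^{-\nu(t-t')\cA}\bG_1\,dt',\quad\bz_2(t)=\nu\cA\int_s^te^{-\nu(t-t')\cA}\bk\,dt'.
\]
The state $\bz(s)\in H$ does not depend on $\tau$, so $\|\bz_0\|_{L^4(\bL^4)}=o(1)$. The energy estimate gives $\|\bz_1\|_{\mathcal E}\le C\sY+o(1)$. Maximal regularity of the Stokes operator in a smooth bounded domain \cite{GS} states that
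\begin{equation}\label{maxreg}
\|\bz_2\|_{L^q(\bL^q)}\le C_q\|\bk\|_{L^q(\bL^q)},\qquad1<q<\infty,
\end{equation}
with $C_q$ independent of the time interval. We take $q=4$ and use \eqref{mubound} and \eqref{kbound}. Since $\bw=\bz-\bk$, we arrive at
\[
\sX(t)\le C\sX(t)^2+C\tau^{1/4}\sX(t)+o(1)\qquad\text{for all }t\in\bar I.
\]
The function $\sX$ is continuous and $\sX(s)=0$. It follows that $\sX(s+\tau)=o(1)$. Hence $\bz_0$, $\bz_1$ and $\bk$ are bounded in $L^\infty(I;H)$, and \eqref{maxreg} with $q=2$ gives $\|\bw\|_{L^2(I;H)}^2\le C\tau$. So there is $t_\tau\in(s+\tau/2,s+\tau)$ with $\|\bw(t_\tau)\|_H\le C$.

\emph{The limit.} Let $\bphi\in\mathcal D$ and $\bphi_t=(\Phi_t)_*\bphi$. These fields belong to $\mathcal D$, are bounded in $\bH^2$ by \eqref{choice}, and satisfy $\partial_t\bphi_t=(\bphi_t\cdot\nabla)\bU-(\bU\cdot\nabla)\bphi_t$. An integration by parts gives $(\xi\bU^\perp,\bphi_t)=(\bw+\ba,\partial_t\bphi_t)$. Thus, by \eqref{weq},
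\[
\frac d{dt}(\bw+\ba,\bphi_t)=\langle\bG+\partial_t\ba,\bphi_t\rangle+\nu(\bw,\Delta\bphi_t).
\]
By \eqref{Gbound}, the right-hand side tends to zero in $L^1(I)$. Moreover, $\bphi_{t_\tau}\to\Psi_*\bphi$ and $\ba(t_\tau)\rightharpoonup\ba(s)$ in $\bL^2$. Comparing with \eqref{Tdef}, we conclude that the bounded family $\bw(t_\tau)$ converges weakly to $\mathcal T^s_\Psi\bv_0$. The lemma follows from \eqref{wreach} and \eqref{crit}.
\end{proof}

\medskip
\noindent\textbf{Step 4: the good set is $\Omega$.}
Suppose that $\cO\ne\Omega$. Since $\Omega$ is connected and $\cO\supset\omega$, there is a point $x_*\in\Omega\cap\partial\cO$. Take $x'\in\cO$ close to $x_*$. Let $x''$ be a point of $\R^2\setminus\cO$ nearest to $x'$, and put $8r=|x'-x''|\le|x'-x_*|$. Let $x_0$ be the midpoint of $x'$ and $x''$. Then
\[
\overline D_{4r}(x_0)\setminus\{x''\}\subset D_{8r}(x')\subset\cO,\qquad x''\in\partial D_{4r}(x_0).
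\]
If $x'$ is close enough to $x_*$, we also have $\overline D_{3Lr}(x_0)\subset\Omega$. For small $\vartheta\ne0$, Lemma~\ref{lem:transport} therefore applies to $\Psi=\Psi^\vartheta$ and to $\Psi^{-1}$.

Let $\bg\in C_c^\infty(\cO;\R^2)$, $s\in[0,1)$ and $\bv_0\in H$. We rotate, add $\Pi\bg$, and rotate back:
\[
\bv_0\ \to_s\ \mathcal T^s_\Psi\bv_0\ \to_s\ \mathcal T^s_\Psi\bv_0+\Pi\bg\ \to_s\ \mathcal T^s_{\Psi^{-1}}(\mathcal T^s_\Psi\bv_0+\Pi\bg)=\bv_0+\Pi\Psi^*\bg.
\]
The last identity follows from \eqref{Tdef}. The fields $\Psi^*\bg$ exhaust $C_c^\infty(\Psi^{-1}(\cO);\R^2)$. Hence $\Psi^{-1}(\cO)$ is good, and it is contained in $\cO$. But $\Psi(x'')$ is a point of $\partial D_{4r}(x_0)$ different from $x''$, so it lies in $\cO$. Thus $x''\in\Psi^{-1}(\cO)\subset\cO$, a contradiction. We conclude that $\cO=\Omega$, which proves Theorem~\ref{thm:control}.\qed

\begin{thebibliography}{99}
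\bibitem{AS} A.~A. Agrachev, A.~V. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.
\bibitem{AV} A. Alla, S. Volkwein, Asymptotic stability of POD based model predictive control for a semilinear parabolic PDE, arXiv:1312.2145.
\bibitem{Azmi} B. Azmi, Stabilization of 3D Navier--Stokes equations to trajectories by finite-dimensional RHC, \emph{Appl. Math. Optim.} 86 (2022).
\bibitem{AFS} B. Azmi, S. Frei, F. Sauer, Efficient receding horizon control for stabilizing 2D Navier--Stokes flows with finitely many localized actuators and POD acceleration, arXiv:2604.15846.
\bibitem{AKV} B. Azmi, M. Kartmann, S. Volkwein, Stabilization of parabolic time-varying PDEs using certified reduced-order receding horizon control, arXiv:2508.16801.
\bibitem{BRS} V. Barbu, S.~S. Rodrigues, A. Shirikyan, Internal exponential stabilization to a nonstationary solution for 3D Navier--Stokes equations, \emph{SIAM J. Control Optim.} 49 (2011), 1454--1478.
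\bibitem{BGW} A. Boccia, L. Gr\"une, K. Worthmann, Stability and feasibility of state constrained MPC without stabilizing terminal constraints, \emph{Systems Control Lett.} 72 (2014), 14--21.
\bibitem{Coron} J.-M. Coron, On the controllability of the 2-D incompressible Navier--Stokes equations with the Navier slip boundary conditions, \emph{ESAIM Control Optim. Calc. Var.} 1 (1996), 35--75.
\bibitem{GS} Y. Giga, H. Sohr, Abstract $L^p$ estimates for the Cauchy problem with applications to the Navier--Stokes equations in exterior domains, \emph{J. Funct. Anal.} 102 (1991), 72--94.
\bibitem{GR} L. Gr\"une, A. Rantzer, On the infinite horizon performance of receding horizon controllers, \emph{IEEE Trans. Automat. Control} 53 (2008), 2100--2111.
\bibitem{HHLZ} F. Huang, J. Huang, Z. Liu, Y. Zhuo, Optimal numbers of actuators and outputs for semiglobal stabilization of the three-dimensional Navier--Stokes equations, arXiv:2612.44243.
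\bibitem{HLZ} F. Huang, Z. Liu, Y. Zhuo, Global controllability of the Navier--Stokes equations with no-slip walls, arXiv:2612.21185.
\bibitem{KJ} J. Kurzweil, J. Jarn\'ik, Limit processes in ordinary differential equations, \emph{Z. Angew. Math. Phys.} 38 (1987), 241--256.
\bibitem{LLWZ} J. Liao, Q. L\"u, Y. Wang, P. Zhang, Small time global controllability of Navier--Stokes equations, arXiv:2612.24492.
\bibitem{Lorentz} G.~G. Lorentz, \emph{Bernstein Polynomials}, University of Toronto Press, 1953.
\bibitem{RA} M. Reble, F. Allg\"ower, Unconstrained model predictive control and suboptimality estimates for nonlinear continuous-time systems, \emph{Automatica} 48 (2012), 1812--1817.
\bibitem{Temam} R. Temam, \emph{Navier--Stokes Equations: Theory and Numerical Analysis}, North-Holland, 1984.
\end{thebibliography}
\end{document}
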